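# Occam's Hill or Plateau: A Kurtosis Threshold for the Width of Full Bayesian Radial Basis Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a Bayesian network that infers both its number of neurons and its weight variance is parsimonious, and whether its size is robust to the hyper-priors. We study radial basis functions with a power-law spectrum on a periodic grid, with known noise and vague hyper-priors. The answer involves the kurtosis $\kappa$ of the density that represents the target as a superposition of neurons. If $\kappa>3$, the posterior width is of the order of the effective dimension $m$, uniformly over these hyper-priors, and the network beats its Gaussian process limit by a Bayes factor $e^{cm}$. If $\kappa<3$, the posterior restricted to wide networks concentrates near an explicit multiple of $m\sqrt{(3-\kappa)/\varepsilon}$, where $\varepsilon$ is a small number set by the hyper-priors. When the target also contains a large enough Gaussian process component, this restriction is unnecessary and the threshold is sharp. The proof uses a non-asymptotic expansion of the evidence. Given bounded leverages and sub-Gaussian scores, the expansion holds for any activation function and sample size.

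## 1 Introduction

Two views of network size emerged in the nineties. MacKay (1992) used the evidence as an Occam's razor that selects a finite network [1]. Neal (1996) argued that, with properly scaled weights, the width should be sent to infinity, where the prior becomes a Gaussian process (GP) [2]. Rasmussen and Ghahramani (2001) showed in examples that the evidence, as a function of model size, can have either a hill or a plateau [3]. Andrieu, de Freitas and Doucet (2000) let the data decide [4]. They placed hyper-priors on both the number of radial basis functions (RBFs) and the weight variance, and their experiments gave small networks that appeared insensitive to the prior. Their model contains both views, and so raises the question of which one the posterior chooses.

Later work has not, to our knowledge, settled this. Posterior contraction with a random width concerns the regression function, not the width selected; see Nguyen, Westerhout and Arbel (2026) and their references [5]. Aitchison (2020) and Pleiss and Cunningham (2021) showed that large width can be harmful [6,7]. Finite-width corrections to the GP have been derived formally [8,9], and rigorous Edgeworth and large deviation results exist for a fixed set of inputs [10,11]. The evidence has been computed for linear networks [12] and, perturbatively, for weakly nonlinear ones [13,14].

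We make two contributions. First, we bound the error of the $1/\text{width}$ expansion of the log evidence. Its leading coefficient is the familiar Edgeworth term. What is new is that the error is controlled by an effective dimension instead of the sample size, down to widths proportional to that dimension. Second, we use this to prove a phase transition in the posterior number of neurons of a periodic RBF model. Proofs are in the appendices.

## 2 Problem statement

We model a vector of $N$ observations as

$$y=\sum_{j=1}^k a_j\phi_{\mu_j}+\xi,\qquad \xi\sim\mathcal N(0,I),\tag{1}$$

where $\phi_\mu\in\mathbb R^N$ lists the responses of a neuron with parameter $\mu$ at the $N$ inputs. This is the model of [4] with one output, known noise variance and no linear term. Let $\nu$ be the prior law of $\mu$. Unmarked integrals are with respect to $\nu$. For $\tau>0$ put

$$K=\int\phi_\mu\phi_\mu^\top,\qquad \Gamma=I+\tau K,\qquad S=\tau K\Gamma^{-1}.$$

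Our first theorem allows any neurons for which $K$ is finite. The second uses the following setting.

**(A1)** The inputs form the regular grid of $N=n^d$ points on the torus $[0,1)^d$, and $\nu$ is uniform on this grid.

**(A2)** $\phi_\mu(x)=\phi(x-\mu)$. The Fourier coefficients of $\phi$ satisfy $c_\omega=c_{-\omega}>0$, and $|\omega|^sc_\omega$ has a finite positive limit at infinity for some $s>d$. Periodic cubic RBFs have $s=d+3$. We write $\gamma=d/2s$.

**(A3)** $f=\phi*g$, where $g$ is real, has absolutely summable Fourier coefficients, and $\int g^2dx=1$. Its kurtosis, taken about zero, is

$$\kappa=\int g^4dx.$$

Choose a signal scale $\tau_N\in[N^{-1/2},1]$. The *effective dimension* is $m=\operatorname{tr}S^2$ at $\tau=\tau_N$, and $m\asymp(N\tau_N)^\gamma$. For a fixed $\theta\in(0,1]$, the data are generated by

$$y=\sqrt{\theta m\tau_N}\,f+\sqrt{(1-\theta)\tau_N}\,K^{1/2}\tilde\xi+\xi,\tag{2}$$

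where $\tilde\xi$ is an independent copy of $\xi$. The target thus has a structured part, with share $\theta$, and a GP part.

Ordinary regression with a fixed target is the case $\theta=1$ with $m\tau_N$ constant. Then $m\asymp N^{d/(2s+d)}$.

## 3 Bayesian model and aims

We use the hierarchical prior of [4], without truncating the Poisson law:

$$k\mid\Lambda\sim\mathcal Poi(\Lambda),\qquad \mu_j\sim\nu,\qquad a_j\mid\delta^2\sim\mathcal N(0,\delta^2),$$

$$\Lambda\sim\mathcal Ga(\tfrac12+\varepsilon_1,\varepsilon_2),\qquad \delta^2\sim\mathcal{IG}(2,\beta).$$

The hyper-parameters $\Lambda$ and $\delta^2$ are independent.

### 3.1 Inference aims

Our aim is the posterior law $\Pi(\cdot\mid y)$ of $k$ when the hyper-priors are vague. In setting (2) they charge each neuron a price of about

$$\varepsilon=\varepsilon_2+\beta/\tau_N,$$

and vague means that $\varepsilon$ is small. For $\tau_N=1$ this allows fixed $\varepsilon_2$ and $\beta$. For a fixed target it requires $\beta$ to shrink with $N$. We regard the inferred width as robust if its order of magnitude is unaffected by letting $\varepsilon\to0$.

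### 3.2 Integration of the nuisance parameters

Put $\tau=\Lambda\delta^2$. Integrating out the amplitudes, the centres and $k$ gives the evidence

$$Z(\Lambda,\tau)=\mathbb E\,\mathcal N\Big(y;\,0,\,I+\frac\tau\Lambda\sum_{j\le k}\phi_{\mu_j}\phi_{\mu_j}^\top\Big).$$

Its limit as $\Lambda\to\infty$ is the GP evidence $Z_\infty(\tau)=\mathcal N(y;0,\Gamma)$. Define the *score* and the *leverage* of a neuron by

$$u(\mu)=\sqrt\tau\,\phi_\mu^\top\Gamma^{-1}y,\qquad v(\mu)=\tau\,\phi_\mu^\top\Gamma^{-1}\phi_\mu .$$

Then $\int v=\operatorname{tr}S$ is MacKay's number of well-determined parameters, and

$$\frac{\partial\log Z_\infty}{\partial\log\tau}=\frac12\int(u^2-v).\tag{3}$$

## 4 Evidence and phase transition theorems

**Theorem 1** *Take any neurons, data $y$ and $\tau>0$. Let $D>0$ satisfy $v\le D$ and $\int e^{u^2/D}\le2$, and put $T=\int(u^4-6u^2v+3v^2)$. There is an absolute constant $C$ such that, for all $\Lambda\ge3D$,*

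$$-\frac{CD^3}{\Lambda^2}\le\log\frac{Z(\Lambda,\tau)}{Z_\infty(\tau)}-\frac{T}{8\Lambda}\le\frac{CD^3}{\Lambda^2}+\frac12\log\det\big(I+e^{-\Lambda/2D}\tau K\big).$$

**Proof.** See Appendix A. ∎

**Corollary 1** *Suppose that $\tau$ maximises $Z_\infty$ and that $T>0$. Then $Z(\Lambda,\tau)\ge e^{cT^2/D^3}\max Z_\infty$ at $\Lambda=C'D^3/T$, for absolute constants $c,C'>0$.*

This follows from the lower bound, since $T=O(D^2)$. If $v$ is constant, (3) gives $\int u^2=v$ at the maximiser. In that case $T>0$ says exactly that the scores have kurtosis above 3.

**Theorem 2** *Assume (A1)–(A3) and (2). Fix $\varepsilon_1\ge0$. Allow $\varepsilon_2$ and $\beta$ to depend on $N$, subject to being at least a fixed negative power of $N$. Limits are in probability as $N\to\infty$.*

*(a) Let $\kappa>3$. There are $c,C,\varepsilon_0>0$, depending only on $\phi,g,\theta$, such that for $\varepsilon\le\varepsilon_0$,*

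$$\Pi(cm\le k\le Cm\mid y)\to1 .$$

*With probability tending to one, the Bayes factor of the network against the GP, under any given prior on the GP scale $\tau$, exceeds $e^{cm}$.*

*(b) Let $\kappa<3$ and*

$$k^*=\theta m\sqrt{\frac{3-\kappa}{8\varepsilon}} .$$

*There is $\rho_0=\rho_0(\phi,g,\theta)$, and for each $\zeta>0$ there is $\varepsilon_0>0$, such that if $\varepsilon\le\varepsilon_0$ and $\varepsilon m^2\to\infty$, then*

$$\Pi\big(|k/k^*-1|\le\zeta\ \big|\ \Lambda\ge\rho_0m,\ y\big)\to1 .$$

*(c) Let $\kappa<3$. There is $\theta_0=\theta_0(\phi,g)>0$ such that, for $\theta\le\theta_0$, statement (b) holds without conditioning on $\Lambda\ge\rho_0m$.*

**Proof.** See Appendix B. ∎

Above the threshold, the data fix the order of the width. Below it, in the cases covered by (b) and (c), the evidence rises towards the GP plateau and only the hyper-prior stops the network from growing. Dividing $\varepsilon_2$ and $\beta$ by 100 then multiplies the inferred number of neurons by about 10.

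## 5 Demonstration: robot arm function

Consider the periodic version of the first output of the benchmark in [4],

$$f(x)\propto2.0\cos2\pi x_1+1.3\cos2\pi(x_1+x_2).$$

Here $g=A\cos2\pi x_1+B\cos2\pi(x_1+x_2)$ for some $A,B$. The two terms are independent under the uniform law, so

$$\kappa=3-\frac32\,\frac{A^4+B^4}{(A^2+B^2)^2}\le\frac94 .$$

This target is below the threshold for every basis function satisfying (A2). For cubic RBFs with $c_\omega=|\omega|^{-5}$ at $\omega\ne0$, we get $\kappa\approx1.69$. With $\theta=1$ and a fixed target, $m\asymp N^{1/6}$, and part (b) places the wide mode at $k^*\approx0.40\,m/\sqrt\varepsilon$.

By contrast, suppose that $g$ is supported on less than a third of the torus. Then $\kappa>3$ by the Cauchy–Schwarz inequality, and part (a) gives $k\asymp N^{1/6}$ for all sufficiently vague admissible hyper-priors.

## 6 Conclusions

Occam's hill and Neal's plateau both occur within one hierarchical model. For targets dominated by a GP component, a fourth moment of the structured part decides between them. For a purely structured target, $\kappa>3$ still guarantees robust parsimony. When $\kappa<3$ and $\theta>\theta_0$, we have located the wide mode but have not excluded a competing narrow one. That question remains open, as do the critical case $\kappa=3$, irregular designs and unknown noise.

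## Appendix A: Proof of Theorem 1

In this appendix $\rho=\Lambda/D\ge3$, $\mathcal E=D/\rho^2$, and implied constants are absolute. Note that $\int|u|^p=O(D^{p/2})$ for each fixed $p$.

Let $\psi=\sqrt\tau\,\Gamma^{-1/2}\phi_\mu$ and $w=\Gamma^{-1/2}y$. Then $u=\psi^\top w$, $v=|\psi|^2$ and $\int\psi\psi^\top=S\preceq I$. The ratio $R=Z(\Lambda,\tau)/Z_\infty(\tau)$ equals $\mathbb EF(G)$, where

$$F(G)=(\det G)^{-1/2}e^{w^\top(I-G^{-1})w/2},\qquad G=I-S+\frac1\Lambda\sum_j\psi_j\psi_j^\top ,$$

and the centres form a Poisson process $P$ of intensity $\Lambda\nu$.

For any function $h$ and $p\ge1$,

$$\Big|\int h\psi\Big|^2\le\int h^2,\qquad \operatorname{tr}\Big|\int h\psi\psi^\top\Big|^p\le\int|h|^pv .\tag{4}$$

Indeed, for a unit vector $e$ the measure $(\psi^\top e)^2\nu$ has mass at most one. The first bound follows by Cauchy–Schwarz. The second follows by applying Jensen's inequality to each eigenvector and summing.

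### A.1 Upper bound

**Step 1: a Gaussian representation.** Let $\eta=e^{-\rho/2}$. Since $G\succeq\Gamma^{-1}$, we have $\det(G+\eta S)\le\det G\,\det(I+\eta\tau K)$. Also $G^{-1}\succeq(G+\eta S)^{-1}$. Hence

$$F(G)\le\det(I+\eta\tau K)^{1/2}F(G+\eta S).\tag{5}$$

For $x\sim\mathcal N(0,I)$ and $A\succ0$, a Gaussian integral gives

$$F(A)=\mathbb E_x\exp\{\tfrac12(w+ix)^\top(A-I)(w+ix)\}.$$

Such representations are standard in the physics literature [15]. Put $\chi(z)=e^z-1-z$ and $\sigma=u+i\psi^\top x$. The exponential formula for Poisson processes yields

$$\mathbb EF(G+\eta S)=\mathbb E_x\exp\int\big\{\Lambda\chi(\sigma^2/2\Lambda)+\eta\sigma^2/2\big\}.$$

Fubini's theorem applies because $\det G$ is bounded below and $\int e^{u^2/2\Lambda}<\infty$.

Write $a=u^2/2\Lambda$ and $p=(\psi^\top x)^2/2\Lambda$. Then $\operatorname{Re}\chi(\sigma^2/2\Lambda)=\chi(a)+\chi(-p)-q$, where

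$$q=(e^a-1)(1-e^{-p})+e^{a-p}(1-\cos2\sqrt{ap})\ge0 .$$

Taylor's inequalities give $q\ge a(p-p^2/2)+2ap-\frac23a^2p^2-2ap^2$. So $\tilde q=\min(q,3ap)$ satisfies $\tilde q\ge3ap-3(a+a^2)p^2$. Taking moduli,

$$\mathbb EF(G+\eta S)\le e^{\int\{\Lambda\chi(a)+\eta u^2/2\}}\ \mathbb E_x\,e^{\int h_\mu(\psi^\top x)},\tag{6}$$

where $h_\mu(\psi^\top x)=\Lambda\chi(-p)-\Lambda\tilde q-\eta(\psi^\top x)^2/2$. Since $\chi(a)\le a^2/2+a^3e^a/6$, the first exponent in (6) is at most $\int u^4/8\Lambda+O(\mathcal E)$.

**Step 2: decoupling the neurons.** We use the geometric Brascamp–Lieb inequality [16]. With $z\sim\mathcal N(0,1)$, and omitting points where $v=0$,

$$\log\mathbb E_x\,e^{\int h_\mu(\psi^\top x)}\le\int v\log\mathbb E\,e^{h_\mu(\sqrt v z)/v}.\tag{7}$$

Lehec's argument [17] gives this form directly. For bounded $H$ and Brownian motion $B$, the Boué–Dupuis formula [18] states that

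$$\log\mathbb Ee^{H(B_1)}=\sup_U\mathbb E\Big[H\Big(B_1+\int_0^1Udt\Big)-\frac12\int_0^1|U|^2dt\Big],$$

the supremum being over adapted drifts. Given $U$, apply this to $h_\mu(\psi^\top\cdot)/v$ with the drift $\psi\psi^\top U/v$. Multiply by $v$, integrate over $\mu$, and use $\int(\psi^\top U)^2d\nu\le|U|^2$. This proves (7) for bounded $h$. Truncation extends it to our $h$, by Fatou's lemma on the left and monotone convergence on the right.

**Step 3: one neuron.** Let $r=\Lambda/v\ge\rho$, so that $p=z^2/2r$. Then $h_\mu/v=X-Y-\eta z^2/2$ with $X=r\chi(-p)$ and $Y=r\tilde q\ge0$. These satisfy

$$0\le X\le\frac{z^4}{8r},\qquad \frac{3az^2}2-\frac{3(a+a^2)z^4}{4r}\le Y\le\frac{3az^2}2 .$$

On $\{z^2>r\}$ we have $X=z^2/2-r(1-e^{-p})\le z^2/2-r/3$. This event therefore contributes at most $e^{-r/3}\eta^{-1/2}\le e^{-r/12}$ to $\mathbb Ee^{h_\mu/v}$.

On $\{z^2\le r\}$ we have $X\le z^2/8$, so

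$$e^{X-Y}\le1+X-Y+\tfrac12(X^2+Y^2)e^{z^2/8}.$$

Also $\mathbb E[Y;z^2>r]=O(a/r)$. Therefore

$$\mathbb Ee^{h_\mu/v}\le1+\frac3{8r}-\frac{3a}2+O(r^{-2}+a^2).$$

So the right side of (7) is at most $\int(3v^2-6u^2v)/8\Lambda+O(\mathcal E)$. Together with (5) and (6), this proves the upper bound.

### A.2 Lower bound

**Step 1: a trial law.** Put

$$b=\tfrac12(u^2-3v),\qquad\lambda=1+b/\Lambda\ge1-\frac3{2\rho}\ge\frac12 .$$

Let $P_\lambda$ be the Poisson process of intensity $\Lambda\lambda\nu$. Under it, $G$ has mean $\bar G=I+\Delta$, where $\Delta=\Lambda^{-1}\int b\psi\psi^\top\succeq-\frac3{2\rho}I$.

Let $\bar v=\psi^\top\bar G^{-1}\psi$. Then $\bar v\le(1+3/\rho)v$. Since $\bar G^{-1}\succeq I-\Delta$, we also have $\int(v-\bar v)\le\operatorname{tr}S\Delta=O(D/\rho)$. Thus

$$(\bar v-v)_+\le3D/\rho,\qquad\int(v-\bar v)_+=O(D/\rho).\tag{8}$$

We reweight $P_\lambda$ by $\det G$, a device from determinantal sampling [19]. For $B\succ0$,

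$$\det\Big(B+\frac1\Lambda\sum_j\psi_j\psi_j^\top\Big)=\det B\sum_{J}\det\big(\Lambda^{-1}\psi_i^\top B^{-1}\psi_j\big)_{i,j\in J},$$

where $J$ runs over subsets of the points. Mecke's formula [20] turns the expected sum over subsets of size $l$ into an integral against $(\Lambda\lambda\nu)^{\otimes l}/l!$, with the remaining points forming an independent copy of $P_\lambda$. By the Cauchy–Binet formula, the expected determinant is then $\det(B+\int\lambda\psi\psi^\top)$.

Taking $B=I-S$ shows that $dQ=(\det G/\det\bar G)\,dP_\lambda$ is a probability law. It also shows that $Q$ is the superposition of $P_\lambda$ and an independent point process.

Taking $B=I-S+xx^\top$ shows that $\mathbb E_QG^{-1}=\bar G^{-1}$. With $x=\psi/\sqrt\Lambda$, it shows that $Q$ has intensity $(\Lambda+\bar v)\lambda\nu$. The independent process therefore has intensity $\bar v\lambda\nu$.

Jensen's inequality, $\log R\ge\mathbb E_Q[\log F-\log dQ/dP]$, now gives

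$$\log R\ge\tfrac12w^\top(I-\bar G^{-1})w+\log\det\bar G-\tfrac32\mathbb E_Q\log\det G-\mathcal H,\tag{9}$$

where $\mathcal H=\Lambda\int(\lambda\log\lambda-\lambda+1)+\int\bar v\lambda\log\lambda$.

**Step 2: the four terms.** By (4) and $\bar G\succeq I/2$,

$$w^\top(I-\bar G^{-1})w\ge w^\top\Delta w-2|\Delta w|^2\ge\frac1\Lambda\int bu^2-O(\mathcal E),$$

$$\log\det\bar G\ge\operatorname{tr}\Delta-\operatorname{tr}\Delta^2\ge\frac1\Lambda\int bv-O(\mathcal E).$$

With $x=b/\Lambda\ge-3/2\rho$, we have $\lambda\log\lambda\le x+x^2$ and $\lambda\log\lambda-x\le x^2/2+|x|^3$. Using (8) to replace $\bar v$ by $v$,

$$\mathcal H\le\frac1\Lambda\int(b^2/2+bv)+O(\mathcal E).$$

For the remaining term, concavity lets us replace the independent process by its mean. Thus $\mathbb E_Q\log\det G\le\mathbb E\log\det(I+\hat\Delta+W)$, where $\hat\Delta=\Lambda^{-1}\int(b+\lambda\bar v)\psi\psi^\top$ and $W=G-\bar G$ under $P_\lambda$. The Poisson moments are

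$$\mathbb EW=0,\qquad\mathbb EW^2=\frac1\Lambda\int\lambda v\psi\psi^\top,\qquad\mathbb E\operatorname{tr}W^3=\frac1{\Lambda^2}\int\lambda v^3 .$$

Since $\log(1+x)\le x-x^2/2+x^3/3$ for all $x>-1$,

$$\mathbb E_Q\log\det G\le\operatorname{tr}\hat\Delta-\tfrac12\mathbb E\operatorname{tr}W^2+\tfrac13\operatorname{tr}\hat\Delta^3+\operatorname{tr}(\hat\Delta\,\mathbb EW^2)+\tfrac13\mathbb E\operatorname{tr}W^3 .$$

The last three terms are $O(\mathcal E)$, by (4) and Cauchy–Schwarz. The first two sum to at most $\Lambda^{-1}\int(bv+v^2/2)+O(\mathcal E)$.

Substituting in (9),

$$\log R\ge\frac1\Lambda\int\Big\{\frac{b(u^2-3v)}2-\frac{b^2}2-\frac{3v^2}4\Big\}-O(\mathcal E)=\frac T{8\Lambda}-O(\mathcal E).\qquad∎$$

## Appendix B: Proof of Theorem 2

Write $\tau=t\tau_N$ and index all quantities by $t$. In this appendix $\rho=\Lambda/m$, and

$$\ell(\rho,t)=\frac1m\log\frac{Z(\Lambda,t)}{Z_\infty(1)} .$$

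The law (2) is $P_0=\mathcal N(\bar y,\Sigma)$, with density $p_0$, where $\bar y=\sqrt{\theta m\tau_N}f$ and $\Sigma=\Gamma_{1-\theta}$. Constants in B.1–B.3 do not depend on $\theta$ unless we say so.

### B.1 The evidence of wide networks

The matrix $\Phi=(\phi(x-\mu))_{x,\mu}$ is circulant, and $K=\Phi^2/N$. The eigenvalues of $\Phi$ are $N\tilde c_\omega$, where for $\omega\in(-n/2,n/2]^d$,

$$\tilde c_\omega=\sum_lc_{\omega+nl}=c_\omega+O(n^{-s})\asymp(1+|\omega|)^{-s}.$$

By translation invariance, $v_t\equiv\operatorname{tr}S_t$. Comparing sums with integrals gives

$$\operatorname{tr}S_t^2/m\to t^\gamma,\qquad v_t\le\log\det\Gamma_t\le Ct^\gamma m .\tag{10}$$

The limit is locally uniform, and the bound holds for all $t>0$. Also, at least $cm$ eigenvalues of $S_1$ exceed $1/2$.

On the grid, $f=\Phi g_N/N$, where $g_N=\sum_{\omega\in\mathbb Z^d}(c_\omega/\tilde c_\omega)\hat g_\omega e^{2\pi i\omega\cdot x}$. Suppose that circulant matrices $A_N$ have bounded eigenvalues, which tend to a number $a$ at each fixed $\omega$. Then dominated convergence gives

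$$A_Ng_N-ag\to0\quad\text{uniformly on the grid.}\tag{11}$$

Define

$$e(t)=\frac{\theta(1-t^\gamma)}t+(1-t)t^{\gamma-1},\qquad J(t)=-\frac12\int_1^t\frac{e(x)}x\,dx .$$

Both terms of $e$ have the sign of $1-t$. Hence $J(t)\to\infty$ as $t\to0$, uniformly in $\theta$. On compact subsets of $(0,\infty)$, we have $J(t)\ge c(t-1)^2$ and $|e(t)|\le C|t-1|$.

**Lemma 1** *For each $L\ge2$ there is $A$ such that, with probability tending to one, $D=Am$ satisfies the hypotheses of Theorem 1 for all $t\in[1/L,L]$. For these $t$ and all $\rho\ge3A$,*

$$\ell(\rho,t)=-J_N(t)+\frac{T_N(t)}{8\rho}+O(\rho^{-2}).\tag{12}$$

*Here $J_N\to J$ and $T_N\to(\kappa-3)\theta^2/t^2+3e(t)^2$, uniformly in probability.*

**Proof.** As a vector on the grid, $u_t=\sqrt{t\tau_N}\,\Phi\Gamma_t^{-1}y$. By (11), its mean is

$$\bar u_t=\sqrt{\theta m/t}\,S_tg_N=\sqrt{\theta m/t}\,(g+o(1)).$$

Its variance at each point is $\operatorname{tr}(S_t\Gamma_t^{-1}\Sigma)=v_t-v_t^0$, where $v_t^0=t^{-1}(t-1+\theta)\operatorname{tr}S_t^2$. Hence

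$$\mathbb E\int(u_t^2-v_t)=\int\bar u_t^2-v_t^0,\qquad\mathbb ET=\int\big\{\bar u_t^4-6\bar u_t^2v_t^0+3(v_t^0)^2\big\}.$$

By (10), the first is $m(e(t)+o(1))$. The second, divided by $m^2$, tends to the limit claimed for $T_N=T/m^2$.

To control fluctuations, let $X(t)=\int H(u_t/\sqrt m)$, where $H(x)$ is $x^2$, $x^4$ or $e^{x^2/A}$. Take $A$ large enough that $v_t\le Am$, that $H'(u_t/\sqrt m)$ has bounded fourth moments, and that $\mathbb EX\le3/2$ in the last case.

The covariance of $\Gamma_t^{-1/2}y$ is at most $LI$. The Gaussian Poincaré inequality and (4) therefore give

$$\operatorname{Var}X(t)\le\frac Lm\,\mathbb E\int H'(u_t/\sqrt m)^2=O(1/m).$$

Next, $\partial_tu_t=t^{-1}(\frac12I-S_t)u_t$ is Gaussian with mean and standard deviation $O(\sqrt m)$ at each point. So $\mathbb EX'(t)^2=O(1)$. For $Y=X-\mathbb EX$, the inequality $\sup Y^2\le C(\|Y\|_2^2+\|Y\|_2\|Y'\|_2)$ now shows that $\sup|Y|\to0$ in probability.

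Finally, apply Theorem 1 and integrate (3). By (10), the determinant term in Theorem 1 is $O(me^{-\gamma\rho/2A})$. ∎

### B.2 Negligible sets

For a set $\mathcal R$ of parameter values, let $Z[\mathcal R]=p(y)\Pi(\mathcal R\mid y)$, where $p(y)$ is the overall marginal likelihood. Call $\mathcal R$ *negligible* if $Z[\mathcal R]\le e^{-cm}Z_\infty(1)$ with probability tending to one. The exponent $c>0$ may depend on $\theta$, but not on the hyper-priors.

We use the usual testing argument [21]. Under $P_0$, the variable $\log(p_0/Z_\infty(1))$ has variance $O(m)$ and mean

$$\tfrac12\bar y^\top\Gamma_1^{-1}\bar y-\tfrac12\operatorname{tr}\{\theta S_1+\log(I-\theta S_1)\}\le\tfrac12\theta m(1+o(1))+\tfrac12\theta\log\det\Gamma_1 .$$

So it is at most $C_0\theta m$ with probability tending to one. Fubini's theorem and Markov's inequality then give the following criterion.

**(T)** Suppose that $P_0(y\in\mathcal A)\to1$, and that $\mathcal A$ has probability at most $e^{-c_1m}$ under every parameter value in $\mathcal R$, for some $c_1>C_0\theta$. Then $\mathcal R$ is negligible.

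**Lemma 2**

*(i) There are $L,\rho_*$ such that $\{\rho\ge\rho_*,\ t\notin[1/L,L]\}$ is negligible. This also holds for the GP, $\rho=\infty$.*

*(ii) There is $c_*=c_*(\theta)>0$ such that $\{k\le c_*m\}$ is negligible.*

*(iii) For each $\rho_1>0$ there is $\theta_0>0$ such that $\{\rho\le\rho_1\}$ is negligible when $\theta\le\theta_0$.*

**Proof of (i).** First let $t\le t_1$, and put $x=\Gamma_{t_1}^{-1}y$. For any covariance $\Gamma'\succeq I$,

$$\mathcal N(y;0,\Gamma')\le(2\pi)^{-N/2}\exp(-x^\top y+\tfrac12x^\top\Gamma'x).$$

For the covariance given the centres, $x^\top\Gamma'x\le|x|^2+\Lambda^{-1}\sum_ju_{t_1}(\mu_j)^2$. Averaging over the centres gives

$$Z(\Lambda,t)\le Z_\infty(t_1)(\det\Gamma_{t_1})^{1/2}\exp\Big\{\Lambda\int\chi(u_{t_1}^2/2\Lambda)\Big\}.$$

By Lemma 1 and (10), $\ell\le-J(t_1)+Ct_1^\gamma+O(1/\rho)+o_P(1)$. This is below $-1$ if $t_1$ is chosen small and then $\rho$ large.

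Now let $t\ge t_2$. Put $B=(\Gamma_1^{-1}S_1)^{1/2}$, so that $|By|^2=\int u_1^2$. For a suitable $C_1$, the event $\mathcal A=\{|By|^2\le C_1m\}$ has $P_0$-probability tending to one. Under $(\Lambda,t)$, its probability is at most

$$e^{C_1m/2}\,\mathbb Ee^{-|By|^2/2}\le e^{C_1m/2}\,\mathbb E\det\Big(I+\frac{t_2\tau_N}\Lambda\sum_jB\phi_{\mu_j}\phi_{\mu_j}^\top B\Big)^{-1/2}.$$

Apply Theorem 1 to the neurons $B\phi_\mu$ and the data $0$. The matrix $\tau K$ becomes $t_2S_1^2$, and $D=t_2m$ is admissible. The last expectation is therefore at most

$$\det(I+t_2S_1^2)^{-1/2}e^{O(m/\rho)}\le(1+t_2/4)^{-cm/2}e^{O(m/\rho)}.$$

Choose $t_2$ large, then $\rho_*$ large, and apply (T). For the GP, both arguments hold without the $O(1/\rho)$ terms.

**Local statistics for (ii) and (iii).** Fix $\alpha>0$ and put $h=\lfloor n(\alpha m)^{-1/d}\rfloor/n$. Take $M=\lfloor1/h\rfloor^d\sim\alpha m$ disjoint half-open cubes of side $h$, with corners $x_j$ on the grid. Let $b\ge0$ be smooth and compactly supported in $(0,1)^d$, with $\int b^2dx=1$. Define

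$$b_j=b((\cdot-x_j)/h),\qquad X_j=(\tau_Nh^d)^{-1/2}\,b_j^\top\Phi^{-1}y .$$

Let $V_j$ be the contribution of the noise $\xi$ to $X_j$. The $V_j$ are identically distributed, and

$$\operatorname{Cov}V\preceq C\alpha^{1/\gamma}I .\tag{13}$$

To see this, let $q=\sum z_jb_j$ have normalised discrete Fourier coefficients $\hat q_\omega$. For an integer $l\ge s$,

$$|\Phi^{-1}q|^2=\frac1N\sum_\omega\frac{|\hat q_\omega|^2}{\tilde c_\omega^2}\le\frac{Ch^{-2s}}N\sum_\omega(1+|h\omega|^{2l})|\hat q_\omega|^2\le\frac{Ch^{d-2s}}N|z|^2 .$$

The last step is Parseval's identity applied to $q$ and its $l$-th finite differences. Since $m^{1/\gamma}\asymp N\tau_N$, (13) follows.

Under a network, $X_j=Y_j+V_j$, where $Y_j=(\tau_Nh^d)^{-1/2}\sum_ia_ib_j(\mu_i)$. In particular, $Y_j=0$ if cube $j$ contains no centre.

Under $P_0$,

$$X_j=\sqrt{\theta/\alpha}\,\big\{g(x_j)\textstyle\int b\,dx+o(1)\big\}+W_j+V_j ,$$

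where the $W_j$ are independent $\mathcal N(0,1-\theta+o(1))$ variables, independent of $V$.

**Proof of (ii).** Let $4p>0$ be the measure of $\{|g|>1/2\}$. Let $\mathcal A$ be the event that at least $2pM$ of the $|X_j|$ exceed 1.

For small $\alpha$, the means of the $X_j$ are arbitrarily large on at least $3pM$ cubes. Also $|W+V|^2\le3M$ with probability tending to one. Hence $P_0(\mathcal A)\to1$.

Under any network with $k\le pM$, the event $\mathcal A$ forces $|V|^2\ge pM$. By (13) and the chi-square tail bound, this has probability at most $\exp(-c\alpha^{1-1/\gamma}m)$. As $\gamma<1$, (T) applies for small $\alpha$.

**Proof of (iii).** Take $\alpha=\rho_1$ and $\theta\le1/2$. Let $U=M^{-1}\sum_j\cos3X_j$ and $\varphi=\mathbb E\cos3V_1$. By (13), $\varphi\ge c(\rho_1)>0$.

Under $P_0$, $\mathbb EU\le e^{-2}\varphi$ for large $N$.

Under $(\Lambda,t)$ with $\rho\le\rho_1$, each cube is empty with probability $e^{-\Lambda h^d}\ge e^{-1}$. Since $Y_j$ is a mixture of centred Gaussians, $\mathbb EU\ge e^{-1}\varphi$ for every $t$. The $Y_j$ are independent, so Hoeffding's inequality controls $U-\mathbb E(U\mid V)$. The function $\mathbb E(U\mid V)$ is $3M^{-1/2}$-Lipschitz in $V$, so Gaussian concentration controls it.

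Therefore $\mathcal A=\{U\le\varphi/4\}$ has probability at most $e^{-c_1m}$ under all these parameters, with $c_1=c_1(\rho_1)>0$. Gaussian concentration also gives $P_0(\mathcal A)\to1$. Criterion (T) applies once $C_0\theta<c_1$. ∎

### B.3 The averaged evidence

For small $\theta$, the error in (12) hides the kurtosis term unless $\rho\gg\theta^{-2}$. Averaging over the data removes this difficulty.

**Lemma 3** *For $\theta\le1/2$, uniformly in $|t-1|\le1/2$ and $\rho\ge C$,*

$$\frac1m\log\mathbb E_0\,e^{m\ell(\rho,t)}\le\theta^2\Big\{\frac{\kappa-3}{8\rho}+C(t-1)^2+\frac C{\rho^2}\Big\}+o(1).$$

**Proof.** Write $S=S_1$, so that $\Sigma=\Gamma_1(I-\theta S)$. As a function of $y$, the ratio $p_0/Z_\infty(1)$ is proportional to a Gaussian density with

$$\text{precision }\ \Omega=\theta S\Sigma^{-1},\qquad\text{mean }\ y_*=(\theta S)^{-1}\bar y .$$

Hence $\mathbb E_0e^{m\ell}=Z^*(\Lambda,t)/Z_\infty^*(1)$, where $Z^*$ is the evidence of the data $y_*$ under noise covariance $I+\Omega^{-1}$. The normalisation is identified by the case $\Lambda=\infty$, $t=1$.

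After whitening the noise, Theorem 1 applies to $Z^*$. In the scores and leverages, $\Gamma_t$ is replaced by

$$\Gamma_t+\Omega^{-1}=\Gamma_1(\theta SB_t)^{-1},\qquad B_t=(I+(t-1)\theta S^2)^{-1}.$$

Using (11),

$$u^*=\sqrt{t\theta m}\,SB_tg_N=\sqrt{t\theta m}\,\Big\{\frac g{1+(t-1)\theta}+o(1)\Big\},$$

$$v^*=t\theta\operatorname{tr}(S^2B_t)=t\theta m\{1+O(\theta|t-1|)\}.$$

So $D=C\theta m$ is admissible, and $T^*=\theta^2m^2\{\kappa-3+O(|t-1|)+o(1)\}$. By (3),

$$\log\{Z^*_\infty(t)/Z_\infty^*(1)\}=m\{O(\theta^2(t-1)^2)+o(1)\}.$$

The whitened version of $\tau K$ is at most $t\tau_NK\Omega\preceq3\theta S^2$. Both error terms in Theorem 1 are therefore $O(\theta^3m/\rho^2)$. The result follows on using $2|t-1|/\rho\le(t-1)^2+\rho^{-2}$. ∎

### B.4 Completion of the proof

Fix $L$ and $\rho_*$ from Lemma 2(i), with $L\ge2$ and $\rho_*\ge3A$. The prior density of $(\Lambda,t)$ is proportional to

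$$\Lambda^{3/2+\varepsilon_1}\,t^{-3}\exp\{-\Lambda(\varepsilon_2+\beta/t\tau_N)\}.\tag{14}$$

The constant of proportionality is at least a fixed power of $1/N$, hence at least $e^{-o(m)}$. For a fixed $\rho\ge\rho_*$, let $\mathcal B_\rho=\{\rho m\le\Lambda\le\rho m+1,\ 1\le t\le1+1/m\}$. By (12),

$$\frac1m\log\frac{Z[\mathcal B_\rho]}{Z_\infty(1)}\ge\frac{(\kappa-3)\theta^2}{8\rho}-\frac C{\rho^2}-\varepsilon\rho-o_P(1).\tag{15}$$

**Part (a).** Choose $\rho$ large and then $\varepsilon_0\le1$ small, so that (15) gives $p(y)\ge e^{3cm}Z_\infty(1)$ for some $c>0$.

By (12), there is $\rho_2\ge\rho_*$ such that, with probability tending to one, $\ell\le c$ for all $\rho\in[\rho_2,\infty]$ and $t\in[1/L,L]$. With Lemma 2(i), this proves the claim on the Bayes factor and shows that $\Pi(\Lambda\ge\rho_2m\mid y)\to0$.

Given $k$ and $y$, $\Lambda$ has law $\mathcal Ga(k+\frac12+\varepsilon_1,1+\varepsilon_2)$. If $k\ge4\rho_2m$, it exceeds $\rho_2m$ with probability at least $1/2$. Hence $\Pi(k\ge4\rho_2m\mid y)\to0$. Lemma 2(ii) gives the lower bound on $k$.

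**Part (b).** We may assume $\zeta\le1/2$. Put $a_0=(3-\kappa)\theta^2/8$. Enlarge $\rho_*$, independently of $\theta$, so that $3e(t)^2/8\rho_*\le J(t)/2$ on $[1/L,L]$. For $\rho\ge\rho_*$ and $t$ in this interval, (12) gives

$$\ell\le-c(t-1)^2-\frac{a_0}{L^2\rho}+\frac C{\rho^2}+o_P(1),\tag{16}$$

where $c,C$ do not depend on $\theta$. Take $\rho_0=\max(\rho_*,2CL^2/a_0)$.

For small $\zeta'>0$, let $\mathcal W=\{|t-1|\le\zeta',\ \rho\ge1/\zeta'\}$. By (16) and Lemma 2(i), the set $\{\rho\ge\rho_0\}\setminus\mathcal W$ is negligible.

On the other hand, (15) gives $Z[\mathcal W]\ge e^{-c'm}Z_\infty(1)$ for any prescribed $c'>0$, on choosing $\rho$ large and then $\varepsilon_0$ small. So for small $\varepsilon_0$, the posterior mass of any given negligible set is $o_P(1)$ times that of $\mathcal W$. It remains to study $\mathcal W$.

Fix $t$ with $|t-1|\le\zeta'$ and put $x=\Lambda/k^*$, noting that $k^*=m\sqrt{a_0/\varepsilon}$. By (12) and (14), the posterior density of $x$ on $\mathcal W$ is proportional to

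$$x^{3/2+\varepsilon_1}\exp\big\{-m\sqrt{a_0\varepsilon}\,(x+x^{-1})(1+O(\zeta'))\big\}.$$

This holds uniformly in $x$ and $t$, with probability tending to one. For small $\varepsilon_0$, the range of $x$ contains $[1/2,\infty)$. Choose $\zeta'$ small compared with $\zeta^2$. Since $m\sqrt\varepsilon\to\infty$, the density concentrates on $|x-1|\le\zeta/3$.

To pass from $\Lambda$ to $k$, use the identity

$$\mathbb E(z^k\mid\Lambda,t,y)=e^{(z-1)\Lambda}\,Z(z\Lambda,zt)/Z(\Lambda,t).$$

For $z=1\pm\zeta/3$, (12) bounds the ratio of evidences by $e^{Cm}$ on $\mathcal W$. Chernoff's bound gives

$$\Pi(|k/\Lambda-1|>\zeta/3\mid\Lambda,t,y)\le2e^{-c\zeta^2\Lambda+Cm}.$$

This tends to zero, because $\Lambda\ge m/\zeta'$ and $\zeta'$ is small compared with $\zeta^2$. Part (b) follows.

**Part (c).** By the proof of (b), it suffices to show that $\{\rho\le\rho_0\}$ is negligible for small $\theta$.

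By (16) and Lemma 2(i), the set $\{\rho_*\le\rho\le\rho_0,\ |t-1|\ge C'/\rho\}$ is negligible for some $C'$ independent of $\theta$.

For $|t-1|\le C'/\rho$, Lemma 3 provides $\rho_1\ge\rho_*$, also independent of $\theta$, such that

$$\frac1m\log\mathbb E_0e^{m\ell}\le-\frac{(3-\kappa)\theta^2}{16\rho_0}+o(1)\qquad\text{for }\rho_1\le\rho\le\rho_0 .$$

This set of parameters is negligible, by Fubini's theorem and Markov's inequality.

Finally, Lemma 2(iii), applied with this $\rho_1$, gives $\theta_0\in(0,1/2]$ such that $\{\rho\le\rho_1\}$ is negligible for $\theta\le\theta_0$. These three sets cover $\{\rho\le\rho_0\}$. ∎
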